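# Rate-cost tradeoffs for a molecular population of a given age

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much information a controller needs to suppress the fluctuations of a molecular species when it acts on both production and degradation and the age distribution of the molecules is prescribed. We work with the discrete birth-death process, and allow the reaction rates any finite bound. We prove a lower bound on the directed information rate at every copy number, and show that it is attained, for every age distribution, as the mean copy number grows. In that limit, Fano factor $F<1$ at mean age $A$ costs exactly $(F-1-\log F)/(4A)$ nats per unit time. This rate suffices over a white Gaussian channel with feedback and an average power constraint. Prescribing the lifetime distribution as well adds at most half a nat per lifetime. For large populations with exponential lifetimes and ages of mean $\ell$, the least Fano factor over such a channel of capacity $\mathbb C$ lies between $\frac15e^{-2\ell\mathbb C}$ and $e^{-2\ell\mathbb C}$. The classical limit for constant degradation is $1/(1+\ell\mathbb C)$.

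## I. Introduction

Cells regulate copy numbers through feedback loops that are themselves noisy and are rarely known in full. Lestas, Vinnicombe and Paulsson [1] replaced the unknown part of the loop by a channel of capacity $\mathbb C$. For controlled production and constant degradation rate $1/\ell$, they showed in a diffusion approximation that the Fano factor, the variance divided by the mean, satisfies
$$F\ge \frac1{1+\ell\mathbb C}.\tag{1}$$
Nakahira, Xiao, Kostina and Doyle [2] let the controller set the degradation rate $\mu$ too. They state the bound
$$F\ge \frac1{\gamma+\ell\mathbb C},\qquad \gamma=\frac{\mathbb E[X]\,\mathbb E[\mu]}{\mathbb E[\mu X]},\tag{2}$$
where $X$ is the copy number and $\ell$ is the average lifetime. They conclude that controlling degradation brings no gain over an additive white Gaussian noise (AWGN) channel.

Under constant degradation, the lifetime of a newly made molecule and the age of a molecule found in the cell have the same law. Controlled degradation separates the two. Age is the quantity that matters when molecules accumulate damage, so we ask: *how much information is needed to keep a population both precise and young?*

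We answer this exactly for large populations, with a converse that holds at every population size. The optimal controller turns the population over rapidly and pauses when it finds a good count. The same controller shows that (2) fails for time-varying degradation. The average lifetime alone implies no limit on noise suppression.

Rate-cost functions are known for linear Gaussian systems [3], [4]. Atay, Chandrasekaran and Kostina established their operational role for nonlinear systems [5] and found a single-letter formula for static ones [6]. Leighton et al. [7] bound the information rate by the rate at which fixed passive dynamics increase entropy. In our problem the controller sets those dynamics. Work on discrete molecular systems includes estimation of birth processes [8], noise tradeoffs under constant degradation [9], and information flow in antithetic control [10]. To our knowledge, the dependence on the age distribution has not been studied.

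Our converse starts from the Gibbs variational principle, which Pacelli and Theodorou [11] also use to bound control performance. Its main ingredient is a new entropy inequality for point processes of intervals, proved with Finner's inequality [12]. The achievability proof borrows the link between rejection sampling and relative entropy [13], and uses Föllmer's drift [14], [15] as the channel input.

Section II defines the problem and Section III states its solution. Section IV treats prescribed lifetimes and compares the results with (1) and (2). The proofs are in the appendices.

*Notation.* Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $X^t$ is the path of $X$ on $[0,t]$. We write $p_s$ for the Poisson law of mean $s$, and
$$\phi(f)\triangleq f-1-\log f .$$

## II. Control of a birth-death process

### A. Operational problem setup

The count $X(t)\in\mathbb Z_+$ starts at $0$. It increases by one with intensity $\lambda(t)$ and decreases by one with intensity $\mu(t)X(t-)$. Each death removes a uniformly chosen molecule, whose identity is not observed. A *policy* chooses $U=(\lambda,\mu)$ predictably from the past of $X$ and independent randomness. Both rates are bounded by a constant that may depend on the policy.

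For a set $E\subset\mathbb R_+$, let $n_t(E)$ be the expected number of molecules present at time $t$ whose age lies in $E$. We consider policies for which, as $t\to\infty$,
$$\mathbb E[X(t)]\to N>0,\qquad \operatorname{Var}[X(t)]\to FN,\qquad n_t/N\to\alpha\ \text{ weakly},\tag{3}$$
where $\alpha$ is a probability law. We call $\alpha$ the *age law* and write $\tau$ for a random variable with that law. The *mean age* is $\mathbb E[\tau]$.

Since $\lambda$ is bounded and $n_{t+s}(E+s)\le n_t(E)$, every age law has a nonincreasing density. Such a density is a mixture of uniform densities, so
$$\tau\overset{d}{=}S\Lambda,\tag{4}$$
where $S$ is uniform on $[0,1]$ and $\Lambda>0$ is independent of $S$.

### B. Directed mutual information

Following [2], [16], put $\delta=T/n$ and define
$$I(X^T\to U^T)\triangleq\lim_{n\to\infty}\sum_{k=1}^n I\big(X^{k\delta};U^{k\delta}\,\big|\,U^{(k-1)\delta}\big).\tag{5}$$
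Lemma 1 shows that the limit exists in $[0,\infty]$. The *rate* of a policy is
$$R\triangleq\limsup_{T\to\infty}\frac1TI(X^T\to U^T).$$

### C. Rate-cost functions

**Definition 1.** $\mathbb R(F,\alpha)$ is the infimum of $\liminf_k R_k$ over sequences of policies whose means tend to infinity, whose Fano factors tend to $F$, and whose age laws tend weakly to $\alpha$.

**Definition 2.** $\mathbb R_N(F,A)$ is the infimum of $R$ over policies with mean $N$, Fano factor at most $F$, and mean age at most $A$.

### D. Channel capacity

The AWGN channel with feedback is $dY=V\,dt+dB$, where $B$ is a Wiener process. The sensor chooses $V$ from the past of $X$ and $Y$, and the controller chooses $U$ from the past of $Y$. Both may randomize. All signals are required to be causal functions of the underlying noises. The channel has capacity $\mathbb C$ under the constraint
$$\limsup_{T\to\infty}\frac1{2T}\,\mathbb E\int_0^TV(t)^2dt\le\mathbb C .\tag{6}$$

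**Proposition 1.** A policy implemented over this channel has $R\le\mathbb C$.

This is the AWGN case of the data-processing bound behind [2, Prop. 2]. Appendix A gives a direct proof.

## III. Main result

Define
$$r_\alpha(F)\triangleq\sup_{\beta\ge0}\ \frac\beta2\left(\mathbb E\left[\frac1{1+\beta\tau}\right]-F\right).\tag{7}$$
The objective is concave in $\beta$. For $0<F<1$, the maximizer is the unique solution of
$$\mathbb E\big[(1+\beta\tau)^{-2}\big]=F.\tag{8}$$
Given $N>0$, let $M>1$ solve $M-\sqrt M=N$, and set
$$F_N\triangleq F+\frac{1-F}{M+1}.$$
As $N\to\infty$, we have $N/M\to1$ and $F_N\to F$.

**Theorem 1.** Every policy with mean $N$, Fano factor $F<1$ and age law $\alpha$ has
$$R\ge\frac NM\,r_\alpha(F_N).\tag{9}$$

*Proof outline.* Represent each molecule by the time interval during which it exists. If a recorded control path is replayed on a fresh copy of the system, these intervals form a Poisson process. Directed information bounds the relative entropy of the true process from the replayed one. We bound that relative entropy below by a sum over molecules, minus a multiple of the squared error. A molecule of lifetime $L$ contributes about $\frac1{2N}\log(1+\beta L)$. Appendix B gives the proof.

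**Theorem 2.** For every law $\alpha$ on $\mathbb R_+$ with a nonincreasing density and every $0<F<1$,
$$\mathbb R(F,\alpha)=r_\alpha(F).\tag{10}$$
The infimum is attained by a sequence of policies over AWGN channels with feedback whose capacities tend to $r_\alpha(F)$.

*Proof outline.* Fast turnover supplies a stream of nearly independent Poisson counts. Occasionally the sensor triggers a pause of length $L$, with a probability that favors counts near $N$. Obtaining the law $\pi$ during the pause costs $D(\pi\|p_N)$ nats, including all the rejected counts. For Fano factor $f$, this is about $\phi(f)/2$. We divide time among pause lengths according to the law of $\Lambda$ in (4), and take $f=1/(1+\beta L)$. Appendix C gives the proof.

When only the mean age is constrained, pauses of equal length are optimal.

**Corollary 1.** For $0<F<1$ and $A>0$,
$$\mathbb R_N(F,A)\ge\frac NM\,\frac{\phi(F_N)}{4A},\qquad \lim_{N\to\infty}\mathbb R_N(F,A)=\frac{F-1-\log F}{4A}.\tag{11}$$
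Moreover, as $N\to\infty$ through the integers,
$$\lim_{F\downarrow0}\mathbb R_N(F,A)=\frac{\log N+O(1)}{4A}.\tag{12}$$

By (12), a rate logarithmic in the population size suffices to make the variance arbitrarily small. At low capacity, (11) gives $1-F\sim\sqrt{8A\mathbb C}$ for large populations, whereas (1) allows only a gain linear in $\mathbb C$.

## IV. Biomolecular control

### A. The average lifetime does not limit noise suppression

The policies of Theorem 2 make many molecules that are degraded almost at once. These contribute little to the age law, but they dominate the average lifetime $\ell=N/\mathbb E[\lambda]$.

Appendix D shows that these policies have $\gamma=1$ and $\ell\to0$, while $\mathbb C$ stays bounded and the Fano factor tends to any chosen value in $(0,1)$. The right side of (2) tends to $1$. The same example works in the diffusion model of [2]. Hence (2) and [2, Prop. 3] do not hold for general time-varying degradation.

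The difficulty lies in the variance recursion of [2, App. B]. It replaces a conditional variance by a deterministic quantity, although that variance can be correlated with the control. The classical result for constant degradation rate and noise intensity is unaffected.

### B. Prescribed lifetimes

A cell may be unable to afford so many short-lived molecules. We therefore also prescribe the *lifetime law*, the long-run distribution of lifetimes among all molecules produced.

**Theorem 3.** Let $L>0$ be a random variable with mean $\ell<\infty$, let $\alpha$ have density $\mathbb P[L>a]/\ell$, and let $0<F<1$. There is a sequence of policies over AWGN channels with feedback such that:

1. the means tend to infinity and the Fano factors tend to $F$;
2. the lifetime laws, average lifetimes and age laws tend to the law of $L$, to $\ell$ and to $\alpha$, respectively;
3. the capacities have a limit that is at most
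$$\min\left\{r_\alpha(F)+\frac1{2\ell},\ \ \frac1{2\ell}\log\frac1F\right\}.\tag{13}$$

These policies replace the population in batches. Each batch is made slightly too small, measured, and topped up. The proof is in Appendix D. By Theorem 2, no sequence satisfying 1) and 2) can have limiting capacity below $r_\alpha(F)$, so (13) is optimal within half a nat per lifetime.

For this $\alpha$, we have $\mathbb E[\beta/(1+\beta\tau)]=\mathbb E[\log(1+\beta L)]/\ell$. Taking $\beta=1/(\ell F)$ in (7) gives
$$2\ell\,r_\alpha(F)\ge\log\frac1F+\mathbb E\left[\log\frac L\ell\right]-1 .$$
Let $F^\star$ be the infimum of limiting Fano factors over sequences of policies with means tending to infinity that satisfy 2) and use AWGN capacity $\mathbb C$. Theorems 1 and 3 yield
$$e^{\mathbb E[\log(L/\ell)]-1}\,e^{-2\ell\mathbb C}\le F^\star\le e^{-2\ell\mathbb C}.\tag{14}$$
For exponential $L$, the prefactor is $e^{-1.577\ldots}>1/5$. A population can thus have the lifetime and age laws of ordinary first-order decay, and a Fano factor exponentially smaller than (1).

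## V. Conclusion

When production and degradation are both controlled, the age law determines the rate-cost function of a large population through (7). The converse holds for the discrete process at every copy number.

The policies that attain the limit use fast reactions and concentrate the channel energy in short bursts. We have not determined the tradeoff under a fixed bound on the reaction rates or a peak power constraint. The converse applies in both cases but need not be tight. The exact function at finite $N$, and the half-nat gap in Theorem 3, also remain open.

## Appendix A. Proof of Proposition 1

Let $Q_u$ be the law of $X^T$ under the deterministic control path $u$.

**Lemma 1.** $I(X^T\to U^T)=\mathbb E\big[D(P_{X^T|U^T}\|Q_{U^T})\big]$.

*Proof.* By the chain rule, the sum in (5) equals $\mathbb E[D(P_{X^T|U^T}\|Q^\delta_{U^T})]$, where
$$Q^\delta_{U^T}=\prod_{k=1}^nP_{X^{k\delta}|X^{(k-1)\delta},U^{(k-1)\delta}} .$$
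Describe a path by its jump times and signs. With respect to Lebesgue measure on the times and counting measure on the sign sequences, $Q_u$ has density
$$q=\prod_{\text{births }t}\lambda(t)\prod_{\text{deaths }t}\mu(t)X(t-)\ \exp\left(-\int_0^T(\lambda+\mu X)\,dt\right).$$
Let $\lambda_\delta,\mu_\delta$ be the predictable projections of $\lambda,\mu$ on the filtration $\sigma(X^t,U^{\delta\lfloor t/\delta\rfloor})$. By the innovation theorem and the likelihood formula for point processes [18], $Q^\delta$ has a density $q_\delta$ of the same form, with rates $\lambda_\delta,\mu_\delta$.

Both densities are almost surely positive under the true law. The two divergences therefore differ by
$$\mathbb E\log\frac q{q_\delta}=\mathbb E\int_0^T\Big(h(\lambda)-h(\lambda_\delta)+X\big(h(\mu)-h(\mu_\delta)\big)\Big)dt,\qquad h(z)=z\log z .$$
The delayed process $\lambda(t-\delta)$, set to zero for $t\le\delta$, is predictable in that filtration. Thus, in $L^2(\mathbb P\times dt)$,
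$$\|\lambda-\lambda_\delta\|\le\|\lambda-\lambda(\cdot-\delta)\|\to0,$$
and likewise for $\mu$. The rates are bounded and $X$ is dominated by a Poisson process, so the difference tends to zero. ∎

*Proof of Proposition 1.* Construct $X$ from $U$ and driving Poisson random measures $\Xi$ that are independent of the other noises. Then $Q_u$ is the image of the law of $\Xi$ under the construction with $U=u$. Lemma 1 and data processing give
$$I(X^T\to U^T)\le I(\Xi;U^T).$$
Let $\Theta$ consist of $\Xi$ and the private randomness of the sensor and the controller. That randomness is independent of $\Xi$, so $I(\Xi;U^T)\le I(\Theta;Y^T)$. The input $V$ is a causal function of $\Theta$ and $Y$. The feedback bound of Kadota, Zakai and Ziv [17] states that in this situation $I(\Theta;Y^T)\le\frac12\mathbb E\int_0^TV^2dt$. Now apply (6). ∎

## Appendix B. Proof of Theorem 1

Define
$$\psi(v)\triangleq\frac12\log\frac{1+(M+1)v}{1+v},\qquad v\ge0 .$$
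Then $\psi(0)=0$ and $0\le\psi'\le M/2$.

**Lemma 2.** If $\xi\sim\mathcal N(0,v)$, then $\mathbb E\big[e^{-M(1-\cos\xi)}\big]\le e^{-\psi(v)}$.

*Proof.* Assume $v>0$. For $s\ge0$, let $\mathbb E_s$ denote expectation under the density proportional to $e^{-H}$, where
$$H(x)=\frac{x^2}{2v}+s(1-\cos x).$$
Put $\rho=\mathbb E_s[\cos\xi]$. Integration by parts gives
$$\rho=\mathbb E_s[H'(\xi)\sin\xi],\qquad \mathbb E_s[H'(\xi)^2]=\mathbb E_s[H''(\xi)]\le\frac1v+s .$$
Since $\mathbb E_s[\sin^2\xi]\le1-\rho^2$, Cauchy–Schwarz yields $\rho^2\le(1-\rho^2)(1/v+s)$. Hence
$$-\frac d{ds}\log\mathbb E\big[e^{-s(1-\cos\xi)}\big]=1-\rho\ge\frac{1-\rho^2}2\ge\frac1{2(1+1/v+s)} .$$
Integrate over $0\le s\le M$. ∎

**Lemma 3.** Let $P$ be the law of a point process $\eta$ of intervals $J\subset[0,T]$, whose total number has a finite second moment. Let $X(t)$ count the intervals containing $t$. For every Poisson process law $\Pi$ with finite intensity and every $b>0$,
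$$D(P\|\Pi)\ge\frac1M\,\mathbb E_P\sum_{J\in\eta}\psi(b|J|)-\frac b2\,\mathbb E_P\int_0^T(X(t)-N)^2dt.\tag{15}$$

*Proof.* Assume the left side is finite.

*Step 1: matching the intensity.* Let $\nu$ be the mean measure of $\eta$, and let $\Pi_\nu$ be the Poisson law with intensity $\nu$. If $\nu'$ is the intensity of $\Pi$, then $\nu\ll\nu'$. Write $g=d\nu/d\nu'$. The Poisson likelihood ratio gives
$$D(P\|\Pi)=D(P\|\Pi_\nu)+\int(g\log g-g+1)\,d\nu'\ge D(P\|\Pi_\nu).$$
Set
$$m(t)=\mathbb E_P[X(t)]=\nu\{J:t\in J\},\qquad G=\{t:m(t)\le M\}.$$
By the Gibbs variational principle,
$$D(P\|\Pi_\nu)\ge-\frac b2\int_G\operatorname{Var}_P[X(t)]\,dt-\log Z,\tag{16}$$
where
$$Z=\mathbb E_{\Pi_\nu}\exp\left(-\frac b2\int_G(X-m)^2dt\right).$$

*Step 2: linearizing the square.* Let $W$ be an independent Wiener process. Let $\xi_J$ be the increment over $J$ of the continuous process $\sqrt b\int_0^t1_G\,dW$, so that $\xi_J\sim\mathcal N(0,b|J\cap G|)$. For fixed $\eta$,
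$$\exp\left(-\frac b2\int_G(X-m)^2dt\right)=\mathbb E_W\exp\left(i\sum_{J\in\eta}\xi_J-i\sqrt b\int_Gm\,dW\right).$$
Average over $\eta\sim\Pi_\nu$ using the Poisson characteristic functional, and take absolute values inside $\mathbb E_W$. This gives
$$Z\le\mathbb E_W\exp\left(-\int(1-\cos\xi_J)\,\nu(dJ)\right).\tag{17}$$

*Step 3: separating the molecules.* Finner's inequality [12] states the following. Suppose each $g_j\ge0$ depends on a subset of finitely many independent variables. Suppose that, for each variable, the weights $a_j\ge0$ of the functions depending on it sum to at most one. Then
$$\mathbb E\prod_jg_j^{a_j}\le\prod_j(\mathbb Eg_j)^{a_j}.$$

Partition $[0,T]$ into $n$ equal cells, and let $J_n$ be the union of the cells contained in $J$. As independent variables, take the increments $\xi$ over the cells that meet $G$. The other increments vanish. For each possible value $E$ of $J_n$, take
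$$g_E=e^{-M(1-\cos\xi_E)},\qquad a_E=\nu\{J:J_n=E\}/M .$$
A cell containing a point $t\in G$ has total weight at most $m(t)/M\le1$, so the inequality applies.

As $n\to\infty$, path continuity gives $\xi_{J_n}\to\xi_J$. Bounded convergence, (17) and Lemma 2 yield
$$-\log Z\ge\frac1M\int\psi(b|J\cap G|)\,\nu(dJ).\tag{18}$$

*Step 4: restoring the omitted times.* Outside $G$ we have $m>M$, so $m-\sqrt m>N$ and $m\le(m-N)^2$. Since $\psi'\le M/2$,
$$\frac1M\int\big(\psi(b|J|)-\psi(b|J\cap G|)\big)\,\nu(dJ)\le\frac b2\int_{G^c}m\,dt\le\frac b2\int_{G^c}(m-N)^2dt .$$
Combine this with (16), (18) and $\mathbb E_P[(X-N)^2]=\operatorname{Var}_P[X]+(m-N)^2$. ∎

*Proof of Theorem 1.* Let $\eta$ consist of the life intervals of the molecules, cut off at $T$. It is obtained from $X^T$ by the independent choices of which molecule dies.

Under $Q_u$, births are Poisson and the molecules die independently with hazard $\mu$. Hence $\eta$ has a Poisson law $\Pi^u$ with finite intensity. By Lemma 1 and data processing,
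$$I(X^T\to U^T)\ge\mathbb E\big[D(P_{\eta|U^T}\|\Pi^{U^T})\big].$$
Fix $\beta>0$ and apply Lemma 3 conditionally on $U^T$, with $b=\beta/(M+1)$. For each interval,
$$\psi(b|J|)=\frac12\int_0^{|J|}\left(\frac\beta{1+\beta a}-\frac b{1+ba}\right)da\ge\frac12\int_0^{|J|}\left(\frac\beta{1+\beta a}-b\right)da .$$
Here $a$ runs through the ages of that molecule. Summing over molecules gives
$$I(X^T\to U^T)\ge\int_0^T\left[\frac1{2M}\int\left(\frac\beta{1+\beta a}-b\right)n_t(da)-\frac b2\,\mathbb E\big[(X(t)-N)^2\big]\right]dt .$$
Divide by $T$ and use (3):
$$R\ge\frac NM\cdot\frac\beta2\left(\mathbb E\left[\frac1{1+\beta\tau}\right]-\frac{1+MF}{M+1}\right).$$
The last fraction equals $F_N$. Take the supremum over $\beta$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

### A. Signaling and stationary averages

**Lemma 4** (Föllmer's drift). Suppose the sensor knows $x$, and $P_x$ has a bounded density with respect to a fixed law $\bar P$ on a standard Borel space. In any time $\epsilon>0$, the sensor can make the controller obtain a symbol $K\sim P_x$ over the AWGN channel, with
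$$\frac12\,\mathbb E\left[\int_0^\epsilon V^2dt\ \Big|\ x\right]=D(P_x\|\bar P).$$

*Proof.* Choose a measurable map $k$ with $k(B(\epsilon))\sim\bar P$. Measure $Y$ from the start of the transmission, and let the controller compute $K=k(Y(\epsilon))$. Put $g_x=(dP_x/d\bar P)\circ k$ and send
$$V(t)=\partial_y\log\mathbb E\big[g_x(y+B(\epsilon-t))\big]\Big|_{y=Y(t)} .$$
By [14], [15], the path $Y^\epsilon$ then has density $g_x(Y(\epsilon))$ with respect to Wiener measure, and half the expected energy equals the corresponding relative entropy. That entropy is $D(P_x\|\bar P)$. The drift is smooth for $t<\epsilon$, so the solution is a causal function of $x$ and $B$. ∎

Our policies run in rounds and start afresh at certain times when the population is empty. The cycles between those times are i.i.d. with finite mean. We delay the first cycle by an independent time with the stationary excess law of the cycle length. Both ends can generate this delay from an initial stretch of channel noise.

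Cycles then begin at a constant expected rate, so the limits in (3) exist by monotone convergence. By the renewal-reward theorem, each long-run average equals the stationary expectation per round divided by the mean round length.

### B. Turnover with pauses

**Lemma 5.** Fix $N>0$. For $j=1,\dots,d$, fix $L_j>0$, weights $c_j>0$ summing to one, and finitely supported laws $\pi_j$ on $\mathbb Z_+$ with mean $N$ and variance $f_jN$. There are policies of mean $N$ over AWGN channels whose Fano factors, age laws, mean ages and capacities tend, respectively, to
$$\sum_jc_jf_j,\qquad\sum_jc_j\,\mathrm{Unif}[0,L_j],\qquad\sum_j\frac{c_jL_j}2,\qquad\sum_j\frac{c_j}{L_j}D(\pi_j\|p_N).$$

*Proof.* Put $w_j=\pi_j/p_N$, which is bounded. Take a small $\theta>0$, and set $\epsilon=\theta^2$ and $\kappa=e^{-1/\epsilon}$. A round has three phases.

1. *Turnover.* For time $\epsilon$, use $\mu=\epsilon^{-2}$ and $\lambda=N\mu$.
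2. *Signal.* For time $\epsilon$, use $\lambda=\mu=0$. If the count is $x$, use Lemma 4 to deliver $K\in\{0,\dots,d\}$ with
$$P_x(j)=\frac{\theta c_j}{L_j}\,w_j(x),\qquad\bar P(j)=\frac{\theta c_j}{L_j}\qquad(j\ge1).$$
The remaining mass goes to $0$.
3. *Pause.* Keep $\lambda=\mu=0$ for time $L_K$, where $L_0=0$.

In a turnover phase, each molecule survives with probability $\kappa$, and a Poisson number of new molecules with mean $N(1-\kappa)$ remains at its end. The counts after successive turnovers thus form a positive recurrent chain with stationary law $p_N$, unaffected by the symbols. The system regenerates whenever a round starts at zero.

In stationarity, $K\sim\bar P$, and the count given $K=j\ge1$ has law $\pi_j$. The mean round length is $2\epsilon+\theta$. The limiting law of $X(t)$ is therefore
$$\frac{2\epsilon\,p_N+\theta\sum_jc_j\pi_j}{2\epsilon+\theta}.\tag{19}$$
It has mean $N$, and its Fano factor has the required limit as $\theta\to0$.

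By Lemma 4, the capacity used is
$$\frac{\mathbb E[D(P_X\|\bar P)]}{2\epsilon+\theta}=\frac{\theta\sum_j(c_j/L_j)D(\pi_j\|p_N)+O(\theta^2)}{2\epsilon+\theta},\qquad X\sim p_N.\tag{20}$$
The error term is the contribution of the symbol $0$, which lies between $0$ and $\operatorname{Var}[P_X(0)]/\bar P(0)$.

It remains to check the ages. A round lasts at most $\bar L=2\epsilon+\max_jL_j$. At the end of a signal phase, the expected number of molecules born $i$ rounds earlier is $N(1-\kappa)\kappa^i$. The expected sum of all ages at that moment is therefore at most
$$N\left(2\epsilon+\frac{\bar L\kappa}{1-\kappa}\right)=O(\epsilon).$$
Conditioning on $K=j\ge1$ multiplies this bound by at most $\max w_j$.

During a pause, a molecule's age is thus the time since the pause began, plus an offset of mean $O(\epsilon)$. The other two phases occupy a fraction $O(\theta)$ of the time, and the expected sum of ages is bounded during them. The age law and its mean converge as claimed. ∎

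### C. Large populations

Fix $f\in(0,1)$. Let $n=\lceil N/(1-f)\rceil$, and let $\pi$ be binomial with parameters $n$ and $N/n$. Its mean is $N$ and its Fano factor tends to $f$. Conditioning two independent Poisson variables on their sum shows that
$$\frac{\pi(x)}{p_N(x)}=\frac{p_{n-N}(n-x)}{p_n(n)} .$$
By Stirling's formula, this ratio is bounded uniformly in $x$ and large $N$. At $x=N+z\sqrt{fN}$, its logarithm tends to $-\frac12\log f-\frac12(1-f)z^2$, uniformly for bounded $z$. Under $\pi$, the variable $z$ is asymptotically standard normal. The reverse Fatou lemma gives
$$\limsup_{N\to\infty}D(\pi\|p_N)\le\phi(f)/2.\tag{21}$$

*Proof of Theorem 2.* For the lower bound, apply Theorem 1 with $\beta$ fixed and pass to the limit along the sequence of policies. This is valid because $a\mapsto1/(1+\beta a)$ is bounded and continuous. Then optimize over $\beta$.

For the upper bound, let $\beta$ solve (8) and put $f(L)=1/(1+\beta L)$. Integrating over $S$ in (4) gives
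$$\mathbb E[f(\Lambda)]=F,\qquad\mathbb E\left[\frac{\log(1+\beta\Lambda)}\Lambda\right]=\mathbb E\left[\frac\beta{1+\beta\tau}\right].\tag{22}$$
Consequently,
$$\mathbb E\left[\frac{\phi(f(\Lambda))}{2\Lambda}\right]=\mathbb E\left[\frac{\log(1+\beta\Lambda)}{2\Lambda}-\frac\beta2f(\Lambda)\right]=r_\alpha(F).$$
These integrands are bounded and continuous. Approximate the law of $\Lambda$ weakly by finite mixtures $\sum_jc_j\delta_{L_j}$. Apply Lemma 5 with the binomial laws corresponding to $f(L_j)$, and use (21). A diagonal sequence has the required Fano factor, age law and capacity in the limit. Proposition 1 bounds its rate. ∎

*Proof of Corollary 1.* The function $L\mapsto\log(1+\beta L)/L=\mathbb E[\beta/(1+\beta SL)]$ is convex and decreasing. If $\mathbb E[\tau]\le A$, then $\mathbb E[\Lambda]\le2A$. Jensen's inequality gives, for $0<f\le1$,
$$r_\alpha(f)\ge\sup_{\beta\ge0}\left(\frac{\log(1+2\beta A)}{4A}-\frac{\beta f}2\right)=\frac{\phi(f)}{4A}.$$
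Since $\phi$ decreases on $(0,1]$, Theorem 1 yields the lower bound in (11).

For the matching limit, use Lemma 5 and (21) with a single length $L<2A$ and with $f<F$. Then let $L\uparrow2A$ and $f\uparrow F$.

The lower bound in (12) follows from (11), since $F_N\to1/(M+1)$ as $F\downarrow0$. For the upper bound, use Lemma 5 with $\pi=\delta_N$ and $L\uparrow2A$. Here $D(\delta_N\|p_N)=\frac12\log N+O(1)$. ∎

## Appendix D. Biomolecular control: proofs

*Failure of (2).* In Lemma 5, degradation occurs only during turnover, when the stationary count has mean $N$. Thus $\mathbb E[\mu X]=N\,\mathbb E[\mu]$, so $\gamma=1$. Also
$$\ell=N/\mathbb E[\lambda]=\epsilon(2\epsilon+\theta)\to0,$$
while the capacity (20) stays bounded. The product $\ell\mathbb C$ is invariant under rescaling time, so the example can be given any prescribed $\ell$.

The diffusion model of [2] is $dX=(\lambda-\mu X)\,dt+\sigma\,dW$ with $\sigma^2=\lambda+\mu N/\gamma$. Under the same three phases, turnover is an Ornstein–Uhlenbeck process with stationary law $\mathcal N(N,N)$, and the state is frozen otherwise.

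Take one pause length $L$ and $\pi=\mathcal N(N,fN)$, for which the density ratio $w$ is at most $f^{-1/2}$. Start the system in its stationary regime. Formulas (19) and (20) hold with $\mathcal N(N,N)$ in place of $p_N$. Hence $\gamma=1$, $\ell\to0$, $F\to f$ and $\mathbb C\to\phi(f)/(2L)$, contradicting (2). ∎

*Proof of Theorem 3.* First let $L$ take finitely many values, and fix a function $f(L)\in(0,1)$. Put $N_0=N-N^{2/3}$. A round has four phases of length $\epsilon$, followed by a pause. Rates not mentioned are zero.

1. *Clear.* Use $\mu=\epsilon^{-2}$.
2. *Produce.* Use $\lambda=N_0/\epsilon$. At the end, set $Z=(X-N_0)/\sqrt N$.
3. *Signal.* Use Lemma 4 to deliver a fresh copy of $L$ together with $\hat Z\sim\mathcal N\big((1-f)Z,\,f(1-f)\big)$, where $f=f(L)$. The reference law has the same marginal for $L$, and $\hat Z\sim\mathcal N(0,1-f)$ given $L$. For each $Z$, the density ratio is bounded.
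4. *Top up.* Use $\epsilon\lambda=N^{2/3}-\sqrt N\hat Z$, clipped to $[0,2N^{2/3}]$.
5. *Pause* for time $L$.

Production in a round is dominated by a Poisson variable of mean $2N$. Each molecule survives each clearing with probability $\kappa=e^{-1/\epsilon}$. The number left after a clearing is therefore dominated by a Poisson variable of mean $2N\kappa/(1-\kappa)$, and the system regenerates when none is left.

Let $\epsilon\to0$ at fixed $N$. The survivors vanish in every moment, and the first four phases occupy a vanishing fraction of the time. We may thus compute with independent rounds starting at zero, in which every molecule has lifetime $L$.

Now let $N\to\infty$. The variable $Z$ has mean zero, variance tending to one, and bounded fourth moment. Clipping therefore changes $\hat Z$ by $o(1)$ in $L^2$. The Poisson noise of the top-up has variance at most $2N^{2/3}$. During the pause,
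$$\frac{X-N}{\sqrt N}=Z-\hat Z+o(1)\quad\text{in }L^2 .$$
Given $L$, the difference $Z-\hat Z$ has mean zero and variance tending to $f^2+f(1-f)=f$. The expected batch size given $L$ is $N+o(\sqrt N)$, which proves the limits in 2).

By Lemma 4, half the expected energy of a round, given $Z$, is
$$\frac12\,\mathbb E_L\left[\log\frac1f+(1-f)(Z^2-1)\right].$$
The Fano factor and the capacity therefore tend to
$$\frac{\mathbb E[Lf(L)]}\ell\qquad\text{and}\qquad\frac{\mathbb E[\log(1/f(L))]}{2\ell}.\tag{23}$$
For the two choices of $f$ below, both integrands are Lipschitz in $L$. Approximation in $L^1$ and a diagonal argument extend 2) and (23) to every $L$ with finite mean.

The choice $f\equiv F$ gives the second term in (13). For the first term, take $f(L)=1/(1+\beta L)$ with $\beta$ from (8). Here $\Lambda$ is the length-biased version of $L$. By (22), the Fano factor in (23) is $F$ and the capacity is $r_\alpha(F)+\beta F/2$. Finally,
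$$\beta F=\frac1\ell\,\mathbb E\left[\frac{\beta L}{1+\beta L}\right]<\frac1\ell .\qquad∎$$
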